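# Offline Multitask Representation Learning for Reinforcement Learning from a Few Trajectories per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much offline data each source task must contribute when a representation shared by low-rank MDPs is pretrained for a downstream task. Existing guarantees need every source dataset to grow polynomially in $1/\epsilon$, however many tasks there are. We remove this requirement. With $T$ tasks, $n$ trajectories per task and an arbitrary finite class $\Phi$ of $d$-dimensional features, a debiased least-squares rule attains representation error of order
$$\frac{\log|\Phi|}{nT}+\frac1n\sqrt{\frac{d\log|\Phi|}{T}}+u .$$
Here $u$ is the fraction of samples left uncovered by their own task's data, and it vanishes under feature coverage. Lower bounds match the first two terms up to constants and the third up to logarithms. As a consequence, downstream reward-free RL needs $n$ to grow only logarithmically in $1/\epsilon$. We further show that, when the source distributions overlap, **two** trajectories per task already make the downstream sample complexity independent of $|\Phi|$. One trajectory per task does not.

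## 1 Introduction

Offline datasets for reinforcement learning (RL) often cover many robots, scenes or users, with little data on each. Multitask representation learning aims to pool such data into a feature map that makes a new task easy. Ishfaq et al. (2024) analyzed this pipeline for low-rank MDPs, following work with interactive access to the sources by Cheng et al. (2022) and Agarwal et al. (2023).

Those analyses certify a representation by fitting an accurate model of the source tasks. The squared error of the fit is of order
$$\frac{\log|\Phi|}{nT}+\frac{\log|\Psi|}{n},$$
where $\Psi$ models the task-specific part of the dynamics. Bounds for supervised learning with nonlinear features have the same form, with $d/n$ as the second term (Du et al., 2021; Zhang et al., 2024). That term does not decrease with $T$. Thus the theory applies only when each source dataset is already large enough to solve its own task given the features.

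In this work, we ask whether more tasks can replace more data per task, for a general feature class and unknown, task-dependent data distributions. They can, because a representation can be certified without learning any of the tasks.

**Our contributions.**

- We determine the minimax rate of offline multitask representation learning (Theorems 3.4 and 3.5). The upper bound needs no class $\Psi$ and no assumption on the behavior policies. Under coverage of the true features, the $d/n$ term disappears. If the tasks are also diverse, the error decays as $\log|\Phi|/(nT)$.
- We obtain downstream reward-free RL with $\tilde O(d^3H^4/\epsilon^2)$ episodes from $\tilde O(L)$ trajectories per source task, where $1/L$ is the feature coverage (Theorem 4.3). No comparison between pointwise and average errors is assumed.
- We show that two trajectories per task suffice to prune $\Phi$ to a subclass whose size does not depend on $|\Phi|$ (Theorem 3.6). The same then holds for the cost of downstream online RL (Theorem 4.5). This is impossible with one trajectory per task (Theorem 4.6).

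## 2 Preliminary

**Episodic MDP.** An MDP has a state space $\mathcal S$, a finite action set, a horizon $H$, an initial distribution, kernels $P_h$ and rewards $r_h\in[0,1]$. We write $x=(s,a)$ and $P_hV(x)=\mathbb E_{s'\sim P_h(\cdot|x)}V(s')$. A policy is $\epsilon$-optimal if its expected return is within $\epsilon$ of the best. We write $[z]$ for a real number $z$ clipped to $[0,1]$. The symbol $\lesssim$ hides absolute constants, and $c$ is a sufficiently large absolute constant.

**Definition 2.1 (Low-rank MDP; Agarwal et al., 2020).** An MDP has rank $d$ if $P_h(\cdot|x)=\langle\phi_h^*(x),\mu_h(\cdot)\rangle$, where $\phi_h^*(x)\in\mathbb R^d$, $\|\phi_h^*(x)\|\le1$, and $\|\int V\,d\mu_h\|\le\sqrt d$ for all $V:\mathcal S\to[0,1]$.

### 2.1 Offline Multitask RL with Downstream Learning

Source tasks $1,\dots,T$ and a target task $T+1$ share the features $\phi_h^*$. Their measures $\mu_h^{(t)}$ are arbitrary. The learner knows a finite class $\Phi$ of maps into the unit ball of $\mathbb R^d$ that contains every $\phi_h^*$.

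In the **upstream** stage, each source supplies $n$ independent trajectories from a fixed, unknown behavior policy. The datasets are independent across tasks. Let $\rho_{t,h}$ be the law of $x_h$ in the data of task $t$. We usually fix $h$ and drop it from the notation. We put $w_t(V)=\int V\,d\mu^{(t)}$, so that $P^{(t)}V=w_t(V)^\top\phi^*$.

Value-based methods use features only to represent backups $PV$. We therefore evaluate features on a finite set $\mathcal V$ of test functions $\mathcal S\to[0,1]$, chosen by the learner.

**Definition 2.2 (Representation error).** For $B\in(0,\infty]$, let
$$e_t^B(\phi,V)=\inf_{\|w\|\le B}\mathbb E_{\rho_t}\min\{1,(P^{(t)}V-w^\top\phi)^2\},\qquad \mathrm{err}^B(\phi)=\max_{V\in\mathcal V}\frac1T\sum_{t=1}^Te_t^B(\phi,V).$$
We omit $B$ when $B=\infty$. Throughout, $\delta\in(0,1)$ and $\ell=\log(8H|\Phi||\mathcal V|/\delta)$.

In the **downstream** stage, the learner interacts with the target, whose initial distribution is known. Rewards have the form $r_h=\theta_h^\top\phi_h^*$ with $\|\theta_h\|\le\sqrt d$. They are given as functions, after exploration in the reward-free setting and in advance in the online setting.

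## 3 Upstream Offline Multitask Representation Learning

### 3.1 Algorithm Design

Let $n$ be even. Fix a task with transitions $(x_i,s_i')_{i\le n}$ and a candidate $\phi$, and write $\phi_i=\phi(x_i)$. Let $\Pi$ project onto the column space of the $n\times d$ matrix with rows $\phi_i^\top$, and let $M=I-\Pi$.

Least squares on the labels $y_i=V(s_i')$ has loss $y^\top My$. Noise with variances $\sigma_i^2$ contributes $\sum_i\sigma_i^2M_{ii}$ to its mean. This depends on $\phi$, and the resulting bias does not average out over tasks. We reweight the residuals so that the diagonal of the quadratic form is one for every $\phi$.

**Definition 3.1 (Covered samples).** Split the samples of each task into a first and a second half. Sample $i$ is *covered under $\phi$* if $3\phi_i\phi_i^\top\preceq\sum_j\phi_j\phi_j^\top$, where $j$ ranges over the other half. Let $k(\phi)$ be the number of uncovered samples in all tasks, and let $u=k(\phi^*)/(nT)$.

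Let $J$ be the set of covered samples of the task. Let $D$ be the diagonal matrix supported on $J$ that solves the equations below, and define $A$ from it:
$$\sum_{j\in J}M_{ij}^2D_{jj}=\Pi_{ii}\quad(i\in J),\qquad A=M(I+D)M.\tag{1}$$
Lemma B.1 shows that $D$ exists and is unique. Let $\mathbf A_\phi$ be the block-diagonal matrix of the $T$ matrices $A$, and let $\mathbf y_V$ collect all $nT$ labels. Our loss is
$$\mathcal L(\phi,V)=\mathbf y_V^\top\mathbf A_\phi\mathbf y_V+k(\phi).$$

> **Algorithm 1: Debiased multitask representation learning.** The input may include a number $L$. For each $h$:
>
> 1. If $L$ is given, call $\phi$ *admissible* when $\sum_j\phi_j\phi_j^\top\succeq\frac n{4L}I$ on both halves of every task. Otherwise every $\phi\in\Phi$ is admissible.
> 2. With $\phi,\phi'$ ranging over admissible maps and $c_0$ the constant of Lemma G.1, return
> $$\hat\phi\in\arg\min_\phi\ \max_{\phi',\,V\in\mathcal V}\Big\{\mathcal L(\phi,V)-\mathcal L(\phi',V)-c_0\sqrt\ell\,\|\mathbf A_\phi-\mathbf A_{\phi'}\|_F\Big\}.$$

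With two trajectories per task, a regression cannot be fitted within a task. We can still test whether two candidates have nearly the same normal equations in most tasks. Let
$$g_{\phi,V}(x,s')=\big(\phi(x)\phi(x)^\top,\ V(s')\phi(x)\big)\in\mathbb R^{d^2+d}.$$

> **Algorithm 2: Pruning with two trajectories.** The input is $\epsilon_0\in(0,1)$. Put $\eta=\epsilon_0/(4d)$. For each $h$:
>
> 1. With $z_{t,1},z_{t,2}$ the two transitions of task $t$, compute
> $$\hat{\mathsf D}(\phi,\phi')=\max_{V\in\mathcal V}\frac1T\sum_t\big\langle(g_{\phi,V}-g_{\phi',V})(z_{t,1}),\ (g_{\phi,V}-g_{\phi',V})(z_{t,2})\big\rangle.$$
> 2. Return a maximal subset $\hat\Phi\subseteq\Phi$ whose distinct members satisfy $\hat{\mathsf D}>2\eta^2$.

### 3.2 Theoretical Result on Upstream Task

The first part of our main theorem uses no further assumption. The other parts use the following conditions, which concern only the true features.

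**Assumption 3.2 (Feature coverage).** For all $t\le T$ and $h$, $\mathbb E_{\rho_{t,h}}\phi_h^*\phi_h^{*\top}\succeq I/L$.

**Assumption 3.3 (Diversity).** For each $h$, there are a distribution $q$ on $\mathcal V$ and an unknown partition of the sources into groups such that, in each group $G$,
$$\rho_t\ge\frac{\kappa}{|G|}\sum_{t'\in G}\rho_{t'}\quad(t\in G),\qquad \frac1{|G|}\sum_{t\in G}\mathbb E_{V\sim q}\,w_t(V)w_t(V)^\top\succeq\gamma I.$$

A single group gives the usual task diversity condition. Singleton groups allow tasks with disjoint supports.

**Theorem 3.4.** Each of the following statements about Algorithm 1 holds for all $h$ with probability at least $1-\delta$.

(a) Without the input $L$,
$$\mathrm{err}(\hat\phi)\lesssim\frac\ell{nT}+\frac1n\sqrt{\frac{d\ell}T}+u.$$
Moreover, $\mathbb Eu\le8d/n$ always.

(b) Under Assumption 3.2, with input $L$, $n\ge16L\log(4dTH/\delta)$ and $B=2\sqrt L$,
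$$\mathrm{err}^B(\hat\phi)\lesssim\frac\ell{nT}+\frac1n\sqrt{\frac{d\ell}T}.$$

(c) Under the conditions of (b) and Assumption 3.3,
$$\mathrm{err}^B(\hat\phi)\lesssim\frac\ell{nT}\Big(1+\frac{L^2}{n\kappa\gamma}\Big).$$

Since $\frac1n\sqrt{d\ell/T}\le\frac{\ell}{nT}+\frac dn$, the expectation of the bound in (a) is never larger in order than the classical rate. The improvement is that the number of task parameters is replaced by the number of uncovered samples. Each remaining term is necessary.

**Theorem 3.5.** The following hold with $H=1$ and $|\mathcal V|=1$.

(a) Let $d$ be even. For all $n$, $T$ and every class size with $\log|\Phi|\ge cd$, there is a family of instances satisfying Assumption 3.2 with $L=d$ that has the following property. Any procedure returning a map $\hat\phi$ into $\mathbb R^d$, in $\Phi$ or not, has on some instance, with probability at least $1/2$,
$$\mathrm{err}(\hat\phi)\gtrsim\min\Big\{1,\ \frac{\log|\Phi|}{nT}+\frac1n\sqrt{\frac{d\log|\Phi|}T}\Big\}.$$

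(b) Let $\nu$ be the least odd integer that is at least $\log_2(4dT)$. Suppose $d>\nu$, $n\ge6$ and $0<u_0\le\min\{\frac12,\frac{d-1}{4n}\}$. There is a family with $|\Phi|=2$ and $\mathbb Eu\le4u_0$ such that any procedure returning $\hat\phi\in\Phi$ has, on some instance, $\mathrm{err}(\hat\phi)\ge u_0/(16\nu^4)$ with probability at least $3/8$.

By part (b), selecting one good representation can fail when $n$ is much smaller than $d$. Pruning avoids this obstacle. Define the overlap coefficient
$$\chi=\max_h\frac1T\sum_t\mathbb E_{\bar\rho_h}\Big(\frac{d\rho_{t,h}}{d\bar\rho_h}\Big)^2,\qquad\bar\rho_h=\frac1T\sum_t\rho_{t,h}.$$
It is at most $C$ whenever $\rho_{t,h}\le C\bar\rho_h$ for all $t$ and $h$.

**Theorem 3.6.** Let $n=2$ and $T\ge c\,d^4\ell/\epsilon_0^4$. With probability at least $1-\delta$, for every $h$, the output of Algorithm 2 satisfies
$$\log|\hat\Phi|\lesssim\frac{d^5\chi}{\epsilon_0^2},\qquad\min_{\phi\in\hat\Phi}\ \max_{V\in\mathcal V}\ \frac1T\sum_t\mathbb E_{\rho_t}\big(P^{(t)}V-w_t(V)^\top\phi\big)^2\le\epsilon_0.$$

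This theorem needs neither feature coverage nor diversity.

**Proof outline.** The matrix $A$ is comparable to $M$, has unit diagonal on covered samples, and is within $O(\sqrt d)$ of $I$ in Frobenius norm. So the mean of the noise cancels when two losses are compared, and only a fluctuation of order $\sqrt{dT\ell}$ remains. A sequential prediction argument converts empirical residuals into population error without a union bound over task parameters. For Theorem 3.6, the map from a function to its $T$ task means has Hilbert–Schmidt norm at most $\sqrt\chi$. Hence the candidates can produce only a bounded number of distinguishable normal equations. The proofs are in Appendices B–D.

## 4 Downstream RL: Reward-free Exploration and Online RL

### 4.1 Relationship between upstream and downstream MDPs

The value functions used by our downstream algorithms lie in the class $\mathcal U$ of functions
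$$s\mapsto\max_a\min\Big\{1,\ \tfrac1H[\theta^\top\phi'(x)]+[w^\top\phi(x)]+j\min\{1,\|S\phi(x)\|\}\Big\}.\tag{2}$$
Here $\phi,\phi'\in\Phi$, $j\in\{1,3\}$ and $\|\theta\|,\|w\|,\|S\|_F\le R$. The radius $R$ is polynomial in the problem parameters and is given in Appendix A. These functions are $3$-Lipschitz in each parameter. So $\mathcal U$ has a sup-norm $\xi$-net of logarithmic size $O(\log|\Phi|+d^2\log(2+R/\xi))$.

**Assumption 4.1.** There are $C_b,C_L\ge1$ and $\xi\ge0$ such that, for every $h$:

1. The law of $x_h$ under any policy in the target is at most $C_b\rho_{t,h}$, for each source $t$.
2. For every $U\in\mathcal U$ there are a distribution $q$ on $\mathcal V$ and coefficients $c(t,V)$ such that, with $t$ uniform and $V\sim q$,
$$\mathbb E\,c(t,V)^2\le C_L^2,\qquad\big\|P^{(T+1)}U-\mathbb E\big(c(t,V)P^{(t)}V\big)\big\|_\infty\le\xi.$$

The first condition takes the place of the reachability and pointwise-error conditions of Ishfaq et al. (2024). The second covers two standard situations.

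- *Linear combinations.* If $P^{(T+1)}=\sum_tc_tP^{(t)}$ and $\mathcal V$ is a $\xi$-net of $\mathcal U$, it holds with $C_L^2=T\sum_tc_t^2$. Any error in the combination adds to $\xi$. Unlike a bound on $\sum_tc_t$, this asks that the weights be spread out. Some such requirement is needed, since adding irrelevant tasks cannot help.
- *Diverse sources.* If $\Gamma=\mathbb E\,w_t(V)w_t(V)^\top\succeq\gamma I$, it holds for every target with $\xi=0$ and $C_L^2=d/\gamma$. Take $c(t,V)=w_{T+1}(U)^\top\Gamma^{-1}w_t(V)$.

**Lemma 4.2.** Let Assumption 4.1 hold, let $L\ge1$, and suppose $\mathrm{err}^B(\phi)\le e$ with $B=2\sqrt L$. There is a function $\Delta\ge0$ such that every target policy $\pi$ satisfies
$$\mathbb E_\pi\Delta(x_h)^2\le36\,dLC_bC_L^2\,e+2\xi^2 .$$
Moreover, each $U\in\mathcal U$ has a vector $w$ with $\|w\|\le C_LB$ and $|P^{(T+1)}U-w^\top\phi|\le\Delta$ pointwise.

### 4.2 Downstream Reward-Free RL

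For a budget of $N$ target episodes, set
$$e_*=\frac{\delta d}{216\,HNLC_bC_L^2},\qquad\iota=\log\frac{2dHNLC_L}{\delta}.$$

**Theorem 4.3.** Let Assumptions 3.2 and 4.1 hold with $\xi^2\le\delta d^2/(12HN)$. Suppose
$$n\ge16L\log\frac{4dTH}\delta,\qquad T\ge c\Big(\frac\ell{ne_*}+\frac{d\ell}{n^2e_*^2}\Big).$$
Run Algorithm 1 and then Algorithm 3 (Appendix A). With probability at least $1-2\delta$, for all linear rewards simultaneously, the returned policy has suboptimality $O\big(H^2\iota\sqrt{d^3/N}\big)$. Thus $N=\tilde O(d^3H^4/\epsilon^2)$ episodes suffice for $\epsilon$-optimality. Under Assumption 3.3, the condition on $T$ can be replaced by $T\ge c\frac\ell{ne_*}\big(1+\frac{L^2}{n\kappa\gamma}\big)$.

The required $T$ is linear in $\ell$ and polynomial in the other parameters, so $n=\tilde O(L)$. The theorem extends to a new environment whose observations never occur in the source data.

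**Corollary 4.4.** Suppose the sources and the target, each paired with a behavior policy, are i.i.d. Suppose that, almost surely, a task has feature coverage $1/L$, has behavior action probabilities at least $1/\omega$, and satisfies $\mathbb E_{V\sim q}w(V)w(V)^\top\succeq\gamma I$ at each step for a fixed $q$. Put $C_b=\omega L$ and $C_L^2=d/\gamma$. If $n$ is as in Theorem 4.3 and $T\ge cH\ell/(\delta\gamma e_*)$, then the conclusion of that theorem holds with probability at least $1-4\delta$, without Assumption 4.1.

| Result | Trajectories per source task | Class $\Psi$ | Target episodes |
|---|---|---|---|
| Ishfaq et al. (2024) | $\gtrsim TH^4/\epsilon^2$ | needed | $\tilde O(d^3H^4/\epsilon^2)$ |
| Theorem 4.3 | $\tilde O(L)$ | not needed | $\tilde O(d^3H^4/\epsilon^2)$ |
| Theorem 4.5 | $2$ | not needed | polynomial, independent of $\lvert\Phi\rvert$ |
| Theorem 4.6 (lower bound) | $1$ | – | $\Omega(\log\lvert\Phi\rvert/\epsilon^2)$ |

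*Table 1: Data needed for an $\epsilon$-optimal target policy. The assumptions differ between rows; see Section 4.1.*

### 4.3 Downstream Online RL

**Theorem 4.5.** Let $n=2$ and $\epsilon\in(0,1)$. There is $\zeta=\tilde\Theta\big(\epsilon/(H^2\sqrt{C_b})\big)$ with the following property. Let Assumption 4.1 hold with $\xi\le\zeta/2$, and let $T\ge c\,d^4C_b^4C_L^8\,\ell/\zeta^8$. With probability at least $1-2\delta$, Algorithm 2 followed by Algorithm 4 returns an $\epsilon$-optimal mixture of policies after
$$\tilde O\big(d^5\chi C_b^3C_L^4/\zeta^{10}\big)$$
target episodes. This bound, including its logarithmic factors, does not depend on $|\Phi|$.

**Theorem 4.6.** For every $\epsilon\le1/8$ and every class size, there is a family with two actions, $d=H=L=C_L=2$, $C_b=4$, $\chi=1$ and $\xi=0$ that has the following property. Any procedure that finds an $\epsilon$-optimal target policy with probability at least $1/2$ from $N$ target episodes satisfies
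$$64N\epsilon^2+2048\,Tn^2\epsilon^4\,\mathbf 1\{n\ge2\}\ \ge\ \tfrac12\log(|\Phi|/4).$$

So two is the exact number of trajectories per task at which pretraining can remove the cost of $\log|\Phi|$. Also, the dependence of $T$ on $\log|\Phi|/(n^2\epsilon^4)$ in Theorem 4.3 is unavoidable without diversity.

## 5 Related Work

**Transfer in low-rank MDPs.** Cheng et al. (2022), Agarwal et al. (2023), Ishfaq et al. (2024) and Bose et al. (2024) all use joint maximum likelihood, and their bounds contain the term $\log|\Psi|/n$. Agarwal et al. (2023) also analyzed downstream learning under average-case misspecification. Testing features against a class of value functions follows Modi et al. (2021). Our downstream algorithms adapt known ones. Algorithm 3 follows Wang et al. (2020) and Kaufmann et al. (2021). Algorithm 4 is a batched form of GOLF (Jin et al., 2021), analyzed with the potential argument of Xie et al. (2023).

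**Supervised multitask learning.** For general feature classes, the bounds of Baxter (2000), Tripuraneni et al. (2020), Du et al. (2021) and Zhang et al. (2024) keep a per-task term that does not decrease with $T$. The second part of Assumption 4.1 is a version of the head coverage condition in the last of these. Rates that vanish with $T$ are known for shared linear subspaces through spectral methods (Duchi et al., 2022; Niu et al., 2024; Cai et al., 2026), and they have a similar two-term form. For noiseless classification, Aliakbarpour et al. (2024) learn representations from very few samples per task, using a number of tasks exponential in the representation dimension. The proof of Theorem 3.4 uses only that the labels lie in $[0,1]$, so it also applies to supervised regression.

**Bias correction.** The bias we remove is an incidental parameter bias (Neyman and Scott, 1948). Inverting the matrix $(M_{ij}^2)$ is a classical device for variance estimation (Hartley et al., 1969; Cattaneo et al., 2018). Saunderson et al. (2012) used it to build correlation matrices with a prescribed null space. We use it to select features uniformly over a class, with a penalty that handles high-leverage samples. Lemma B.3 uses the recursive residuals of Brown et al. (1975). Products of independent samples from one task appear in Kong et al. (2020) and Duchi et al. (2022), where they estimate a subspace rather than a metric on $\Phi$.

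## 6 Conclusion

In offline pretraining for low-rank MDPs, more tasks can replace more data per task. Two trajectories per task remove the downstream dependence on the feature class. With $\tilde O(L)$ trajectories per task, a single representation can be selected at the minimax rate.

Our results are statistical, and the algorithms enumerate $\Phi$. The lower bound for the term $u$ applies only to procedures that select from $\Phi$. The exponents in Theorem 4.5 are not optimized, and Theorem 4.3 is a factor $d$ above the known-feature bound of Hu et al. (2023).

## A Omitted Algorithms

Both algorithms divide rewards by $H$, so values lie in $[0,1]$. All value functions vanish at step $H+1$.

**Algorithm 3: Downstream reward-free RL.** Set $W=2C_L\sqrt L$, $\beta=cd\sqrt\iota$ and $R=NW^2+\beta W\sqrt d$. Before episode $j$, write $\phi_\tau=\hat\phi_h(x_h^\tau)$ and define
$$\Lambda_h^j=W^{-2}I+\sum_{\tau<j}\phi_\tau\phi_\tau^\top,\qquad b_h^j(x)=\min\{1,\beta\|\hat\phi_h(x)\|_{(\Lambda_h^j)^{-1}}\},$$
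$$\hat P_h^jU(x)=\Big[\hat\phi_h(x)^\top(\Lambda_h^j)^{-1}\sum_{\tau<j}\phi_\tau U(s_{h+1}^\tau)\Big].$$

1. *Exploration.* For $j=1,\dots,N$, compute $U_h^j(s)=\max_a\min\{1,3b_h^j+\hat P_h^jU_{h+1}^j\}$ and run its greedy policy $\pi_j$.
2. *Planning.* Let $j$ minimize $\mathbb EU_1^j(s_1)$. Given $r$, return the greedy policy of $\bar V_h(s)=\max_a\min\{1,r_h/H+b_h^j+\hat P_h^j\bar V_{h+1}\}$.

**Algorithm 4: Downstream online RL.** Run Algorithm 2 with $\epsilon_0=\zeta^2/(4C_bC_L^2)$. Set $R=C_L\sqrt d$ and
$$\mathcal F_h=\{[w^\top\phi]:\phi\in\hat\Phi_h,\ \|w\|\le R\}.$$
For $f\in\prod_h\mathcal F_h$, let $V_h^f(s)=\max_a\min\{1,r_h/H+f_h\}$. Let $\hat L_{i,h}(f',V)$ be the mean of $(f'(x_h)-V(s_{h+1}))^2$ over the episodes of round $i$. For rounds $j=1,\dots,J_0=\lceil C_b/\zeta^2\rceil$:

1. Choose $f^j$ to maximize $\mathbb EV_1^f(s_1)$ subject to
$$\hat L_{i,h}(f_h,V_{h+1}^f)\le\min_{f'\in\mathcal F_h}\hat L_{i,h}(f',V_{h+1}^f)+3\zeta^2\quad\text{for all }i<j\text{ and all }h.$$
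2. Run its greedy policy $\pi_j$ for $N_0=\lceil c\zeta^{-4}(\max_h\log|\hat\Phi_h|+d\log(2RHJ_0/(\zeta\delta)))\rceil$ episodes.

Return the uniform mixture of the policies $\pi_j$.

## B Proof of Theorem 3.4

### B.1 Supporting Lemmas

Write $\mathrm{dist}(\phi)=\|\mathbf A_\phi-\mathbf A_{\phi^*}\|_F$, and define the noiseless residual sum of squares
$$\mathrm{RSS}(\phi,V)=\sum_t\min_w\sum_{i\le n}\big(P^{(t)}V(x_{t,i})-w^\top\phi(x_{t,i})\big)^2.$$

**Lemma B.1.** The system (1) has a unique solution, and
$$\tfrac13M\preceq A\preceq\tfrac53M,\qquad A_{ii}=1\ \ (i\in J),\qquad\|A-I\|_F\le\tfrac73\sqrt d.$$
If all samples are covered under two maps, their matrices satisfy $\|A-A'\|_F\le10\|\Pi-\Pi'\|_F$.

**Lemma B.2.** Let $Z=\frac54k(\phi^*)+\frac53(1+c_0)\ell$. With probability at least $1-\delta/4$, for all $h,\phi,V$,
$$\mathcal L(\phi,V)-\mathcal L(\phi^*,V)\ge\tfrac16\mathrm{RSS}(\phi,V)+\tfrac34k(\phi)-c_0\sqrt\ell\,\mathrm{dist}(\phi)-Z.$$

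**Lemma B.3.** Let $B=2\sqrt L$ if $L$ is given, and $B=\infty$ otherwise. With probability at least $1-\delta/8$, for all $h$, all $V$ and all admissible $\phi$,
$$n\sum_te_t^B(\phi,V)\le\tfrac{16}3\mathrm{RSS}(\phi,V)+4k(\phi)+4\ell.$$

### B.2 Proof of the Theorem

Work on the events of Lemmas B.2 and B.3, and suppose $\phi^*$ is admissible. By Lemma B.2, the objective of Algorithm 1 at $\phi^*$ is at most $Z$. Hence it is at most $Z$ at $\hat\phi$. Take $\phi'=\phi^*$ in that objective and apply Lemma B.2 again. For every $V$,
$$\tfrac16\mathrm{RSS}(\hat\phi,V)+\tfrac34k(\hat\phi)\le2c_0\sqrt\ell\,\mathrm{dist}(\hat\phi)+2Z.$$
Lemma B.3 now gives
$$nT\,\mathrm{err}^B(\hat\phi)\lesssim\ell+k(\phi^*)+\sqrt\ell\,\mathrm{dist}(\hat\phi).\tag{3}$$

**Part (a).** Lemma B.1 gives $\mathrm{dist}(\hat\phi)\le\frac{14}3\sqrt{dT}$, and the error bound follows from (3).

For the bound on $\mathbb Eu$, consider one sample together with the other half of its task. Let $G$ be the Gram matrix of these $n/2+1$ exchangeable points. The sample is uncovered exactly when $4\phi_i\phi_i^\top\not\preceq G$, that is, when its leverage $\phi_i^\top G^+\phi_i$ exceeds $1/4$. Leverages sum to at most $d$. So this has probability at most $4d/(n/2+1)\le8d/n$.

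**Part (b).** By Lemma G.3 and a union bound over the $2TH$ halves, every $\phi_h^*$ is admissible with probability at least $1-\delta/2$. Since $n/(4L)\ge3$, every admissible map has $k(\phi)=0$. Apply (3) with the same bound on $\mathrm{dist}$.

**Part (c).** We improve the bound on $\mathrm{dist}$. Fix $\phi\in\Phi$. Let $v_{t,V}$ attain $e_t^B(\phi,V)$, and put $r_{t,V}=P^{(t)}V-v_{t,V}^\top\phi$. Assumption 3.2 forces $L\ge1$, so $|r_{t,V}|\le1+B\le3\sqrt L$. Therefore
$$r_{t,V}^2\le9L,\qquad\mathbb E_{\rho_t}r_{t,V}^2\le9L\,e_t^B(\phi,V).\tag{4}$$

For a group $G$, let $\mathbb E_G$ average over uniform $t\in G$ and $V\sim q$. Set
$$\Gamma=\mathbb E_G\,w_t(V)w_t(V)^\top,\qquad Q_G=\Gamma^{-1}\mathbb E_G\,w_t(V)v_{t,V}^\top.$$
Then $\phi^*-Q_G\phi=\Gamma^{-1}\mathbb E_G\,w_t(V)r_{t,V}$. By Cauchy–Schwarz,
$$z_G(x):=\|\phi^*(x)-Q_G\phi(x)\|^2\le\gamma^{-1}\mathbb E_G\,r_{t,V}(x)^2\le9L/\gamma.$$
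The overlap condition in Assumption 3.3 and (4) give
$$\sum_{t\in G}\mathbb E_{\rho_t}z_G\le\frac{9L}{\kappa\gamma}\sum_{t\in G}\mathbb E_{V\sim q}\,e_t^B(\phi,V).$$
Let $G(t)$ be the group of $t$. By Lemma G.2, with probability at least $1-\delta/8$, for all $h$ and $\phi$,
$$\sum_{t,i}z_{G(t)}(x_{t,i})\le\frac{9L}\gamma\Big(\frac{2nT\,\mathrm{err}^B(\phi)}\kappa+\ell\Big).\tag{5}$$

Now let $\phi$ and $\phi^*$ be admissible, with design matrices $X,X^*$ in task $t$. Both projections have rank $d$. Also $X^{*\top}X^*\succeq\frac n{2L}I$ and $MX^*=M(X^*-XQ_{G(t)}^\top)$. Hence
$$\|\Pi-\Pi^*\|_F^2=2\|M\Pi^*\|_F^2\le\frac{4L}n\|MX^*\|_F^2\le\frac{4L}n\sum_iz_{G(t)}(x_{t,i}).$$

Put $E=nT\,\mathrm{err}^B(\hat\phi)$ and $\vartheta=L^2/(n\kappa\gamma)$. Lemma B.1, (5) and $\kappa\le1$ give $\mathrm{dist}(\hat\phi)^2\lesssim\vartheta(E+\ell)$. Then (3) reads $E\lesssim\ell+\sqrt{\ell\vartheta(E+\ell)}$, which implies $E\lesssim\ell(1+\vartheta)$. The failure probabilities sum to at most $\delta$. ∎

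### B.3 Proof of Supporting Lemmas

**Proof of Lemma B.1.** For $i\in J$, the full Gram matrix dominates $4\phi_i\phi_i^\top$, so $\Pi_{ii}\le1/4$. Since $\sum_jM_{ij}^2=M_{ii}$,
$$M_{ii}^2-\sum_{j\ne i}M_{ij}^2=(1-\Pi_{ii})(1-2\Pi_{ii})\ge\tfrac38.$$
Thus the symmetric matrix $\mathsf N=(M_{ij}^2)_{i,j\in J}$ is diagonally dominant with margin $3/8$. Its inverse has norm at most $8/3$ on both $\ell_\infty$ and $\ell_2$. Therefore
$$\|D\|_{\rm op}\le\tfrac23,\qquad\|D\|_F\le\tfrac83\Big(\sum_{i\in J}\Pi_{ii}^2\Big)^{1/2}\le\tfrac43\sqrt d.$$
The first bound gives the comparison of $A$ with $M$. The second, with $A-I=MDM-\Pi$, gives the Frobenius bound. For $i\in J$, (1) gives $A_{ii}=M_{ii}+\Pi_{ii}=1$.

For the last claim, subtract the two systems:
$$\mathsf N\,\mathrm{diag}(D-D')=\mathrm{diag}\big(\Pi-\Pi'-(MD'M-M'D'M')\big).$$
Hence $\|D-D'\|_F\le\frac83(1+\frac43)\|\Pi-\Pi'\|_F$. Finally,
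$$\|A-A'\|_F\le\|D-D'\|_F+2\|I+D'\|_{\rm op}\|\Pi-\Pi'\|_F\le\big(\tfrac{56}9+\tfrac{10}3\big)\|\Pi-\Pi'\|_F.\qquad∎$$

**Proof of Lemma B.2.** Fix $h,\phi,V$ and condition on all state-action pairs at step $h$. Write $\mathbf y_V=f+\varepsilon$, where $f$ is the conditional mean. The coordinates of $\varepsilon$ are independent and centered, and each lies in an interval of length one. Since $\mathbf A_{\phi^*}f=0$,
$$\mathcal L(\phi,V)-\mathcal L(\phi^*,V)=F+2\varepsilon^\top\mathbf A_\phi f+\varepsilon^\top(\mathbf A_\phi-\mathbf A_{\phi^*})\varepsilon+k(\phi)-k(\phi^*),$$
where $F=f^\top\mathbf A_\phi f\ge\mathrm{RSS}(\phi,V)/3$.

We have $\|\mathbf A_\phi f\|^2\le5F/3$. By Hoeffding's inequality, with probability at least $1-e^{-\ell}$,
$$2\varepsilon^\top\mathbf A_\phi f\ge-\sqrt{10\ell F/3}\ge-\tfrac12F-\tfrac53\ell.$$

The diagonal entries of both matrices lie in $[0,5/3]$ and equal one on covered samples. The noise variances are at most $1/4$. So the quadratic term has mean at least $-(k(\phi)+k(\phi^*))/4$. By Lemma G.1, with probability at least $1-e^{-\ell}$, it falls below its mean by at most $c_0(\sqrt\ell\,\mathrm{dist}(\phi)+\frac53\ell)$.

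Add these bounds and take a union bound over $h,\phi,V$. ∎

**Proof of Lemma B.3.** Fix $h,\phi,V$ and a task, and put $f=P^{(t)}V$. Let $w_i$ be the minimum-norm least-squares fit of $f$ on the first $i$ samples. Let $S_i$ be its residual sum of squares and $G_i$ the Gram matrix. Put $a_i=f(x_i)-w_{i-1}^\top\phi_i$.

If $i>n/2$ is covered, then $G_{i-1}\succeq3\phi_i\phi_i^\top$. So
$$S_i-S_{i-1}=\min_w\big\{\|w-w_{i-1}\|_{G_{i-1}}^2+(f(x_i)-w^\top\phi_i)^2\big\}\ge\min_z\{3z^2+(a_i-z)^2\}=\tfrac34a_i^2.$$
All other increments are nonnegative. Summing over tasks gives
$$\sum_t\sum_{i>n/2}\min\{1,a_{t,i}^2\}\le\tfrac43\mathrm{RSS}(\phi,V)+k(\phi).\tag{6}$$

Let $\tilde w_{i-1}=w_{i-1}$ if its norm is at most $B$, and let $\tilde w_{i-1}=0$ otherwise. The variable $\min\{1,(f(x_i)-\tilde w_{i-1}^\top\phi_i)^2\}$ has conditional mean at least $e_t^B(\phi,V)$ given the earlier samples. Apply Lemma G.2 to these $nT/2$ variables. With probability at least $1-e^{-\ell}$, the quantity $\frac n2\sum_te_t^B(\phi,V)$ is at most twice their sum plus $2\ell$.

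If $L$ is given and $\phi$ is admissible, then for $i>n/2$,
$$\tfrac n{4L}\|w_{i-1}\|^2\le\|w_{i-1}\|_{G_{i-1}}^2\le\sum_{j<i}f(x_j)^2\le n.$$
So $\tilde w_{i-1}=w_{i-1}$, which also holds trivially when $B=\infty$. Combine this with (6) and take a union bound. ∎

## C Proof of Theorem 3.6

Let $m_t(\phi,V)$ be the mean of $g_{\phi,V}$ in task $t$, and put
$$\mathsf D(\phi,\phi')=\max_V\frac1T\sum_t\|m_t(\phi,V)-m_t(\phi',V)\|^2.$$
The two transitions of a task are independent. So each inner product in Algorithm 2 is an unbiased estimate of the corresponding squared norm, and it lies in $[-6,6]$. For $T\ge144\ell/\eta^4$, Hoeffding's inequality and a union bound give $|\hat{\mathsf D}-\mathsf D|\le\eta^2$ for all pairs and steps, with probability at least $1-\delta$. We work on this event.

**Accuracy.** By maximality, some $\phi\in\hat\Phi$ has $\mathsf D(\phi,\phi^*)\le3\eta^2$. Write $m_t(\phi,V)=(\Sigma,b)$, $m_t(\phi^*,V)=(\Sigma^*,b^*)$ and $w=w_t(V)$. Since $b^*=\Sigma^*w$ and $\|w\|^2\le d$,
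$$\mathbb E_{\rho_t}(P^{(t)}V-w^\top\phi)^2=w^\top(\Sigma-\Sigma^*)w-2w^\top(b-b^*)\le\sqrt5\,d\,\|m_t(\phi,V)-m_t(\phi^*,V)\|.$$
The average over $t$ is at most $\sqrt{15}\,d\eta\le\epsilon_0$.

**Size.** For the analysis only, define
$$\psi_\phi(x)=\big(\phi(x)\phi(x)^\top,\ \phi(x)\phi^*(x)^\top\big)\in\mathbb R^{2d^2},\qquad a_\phi=T^{-1/2}\big(\mathbb E_{\rho_t}\psi_\phi\big)_{t\le T}.$$
The second component of $m_t(\phi,V)$ equals $(\mathbb E_{\rho_t}\phi\phi^{*\top})w_t(V)$. Hence $\mathsf D(\phi,\phi')\le d\,\|a_\phi-a_{\phi'}\|^2$. Distinct members of $\hat\Phi$ have $\mathsf D>\eta^2$, so their vectors $a_\phi$ are $\eta/\sqrt d$-separated.

Let $p_t=d\rho_t/d\bar\rho$, and let $\mathsf g=(\mathsf g_t)_{t\le T}$ consist of independent standard Gaussian vectors in $\mathbb R^{2d^2}$. Since $\|\psi_\phi\|\le\sqrt2$,
$$\mathbb E_{\mathsf g}\max_\phi\langle a_\phi,\mathsf g\rangle\le\sqrt2\;\mathbb E_{x\sim\bar\rho}\,\mathbb E_{\mathsf g}\Big\|T^{-1/2}\sum_tp_t(x)\mathsf g_t\Big\|\le2d\sqrt\chi.$$
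Lemma G.4 yields $\log|\hat\Phi|\lesssim d^3\chi/\eta^2\lesssim d^5\chi/\epsilon_0^2$. ∎

## D Proof of the Lower Bounds

Next states lie in $\{\pm1\}$. For Theorem 3.5 there is one action, and the test function is the indicator of $+1$. We draw instances at random. A bound on the average failure probability then holds for some fixed instance.

### D.1 Proof of Theorem 3.5(a)

Let $m=d/2$ and $\ell_0=\log|\Phi|$. In every task, $x=(j,z)$ is uniform on $\{1,\dots,m\}\times\{\pm1\}^{|\Phi|}$. The map $\phi^\theta$ is the one-hot encoding of $(j,z_\theta)$, so $L=d$. Draw $\theta$ and $\sigma_1,\dots,\sigma_T\in\{\pm1\}^m$ uniformly and independently, and set
$$P^{(t)}(s'|x)=\tfrac12(1+\alpha\sigma_{t,j}z_\theta s'),\qquad 0<\alpha\le1.$$

Let $\mathbb P_\theta$ be the law of one task's data, averaged over $\sigma$. Let $\mathbb P_0$ be the law when $\alpha=0$. Convexity gives $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le n\alpha^2$. The bound $\mathrm{KL}\le\log\mathbb E_0(d\mathbb P_\theta/d\mathbb P_0)^2$ gives
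$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le\log\mathbb E_{\sigma,\sigma'}\big(1+\alpha^2\langle\sigma,\sigma'\rangle/m\big)^n\le\log\mathbb E\,e^{n\alpha^2\langle\sigma,\sigma'\rangle/m}\le n^2\alpha^4/d.\tag{7}$$
Choose
$$\alpha^2=\tfrac18\min\Big\{1,\max\Big\{\frac{\ell_0}{nT},\frac1n\sqrt{\frac{d\ell_0}T}\Big\}\Big\}.$$
The divergence of the full dataset is then at most $\ell_0/8$.

Given $\hat\phi$, let $\Theta$ be the set of $\theta$ for which some set $\{w^\top\hat\phi>1/2\}$ differs from some set $\{\sigma_jz_\theta=1\}$ on measure less than $1/8$. Each point of disagreement costs at least $\alpha^2/4$ in Definition 2.2. So $\mathrm{err}(\hat\phi)<\alpha^2/32$ implies that the true $\theta$ lies in $\Theta$.

Sets $\{\sigma_jz_\theta=1\}$ with different $\theta$ differ on measure $1/2$, whatever their signs. The corresponding halfspaces are therefore $1/4$-separated, and they belong to a class of VC dimension at most $d+1$. Lemma G.5 gives $\log|\Theta|\lesssim d$, so $\log|\Theta|\le\ell_0/2$ when $c$ is large. By Lemma G.6,
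$$\Pr(\theta\in\Theta)\le\frac{\ell_0/8+\log2}{\ell_0/2}\le\frac12.\qquad∎$$

### D.2 Proof of Theorem 3.5(b)

**Construction.** Note that $\nu\ge3$. Let $m=\lfloor(d-1)/\nu\rfloor$ and $p=u_0/(m\nu)$. Since $m\nu\ge(d-1)/2$, we have $np\le1/2$.

The states are a point $x_\emptyset$ and all tuples $(b,j,\sigma^0,\sigma^1)$ with $b\le m$, $j\in\mathbb Z_\nu$ and $\sigma^0,\sigma^1\in\{\pm1\}$. Let $\mathbf e_{b,j}$ be standard basis vectors. For $\theta\in\{0,1\}$, define the following maps, padded with zeros to dimension $d$:
$$\phi^\theta(x_\emptyset)=\tfrac1{\sqrt3}(1,0),\qquad\phi^\theta(b,j,\sigma^0,\sigma^1)=\tfrac1{\sqrt3}\big(1,\ \mathbf e_{b,j+1}-\sigma^\theta\mathbf e_{b,j}\big).$$

When $\phi^*=\phi^\theta$, draw three independent sign vectors for each task and each block $b$:

- $(\sigma_j^\theta)_j$, uniform subject to having product $-1$;
- $(\sigma_j^{1-\theta})_j$, uniform subject to having product $+1$;
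- $(y_j)_j$, uniform.

The task's initial distribution puts mass $p$ on each point $(b,j,\sigma_j^0,\sigma_j^1)$ and mass $1-u_0$ on $x_\emptyset$.

Let $\alpha=1/(2\nu)$. In each block, solve $v_{j+1}-\sigma_j^\theta v_j=\alpha y_j$. Going around the cycle gives $2v_j=\sum_i\pm\alpha y_i$, so there is a unique solution and $|v_j|\le1/4$. Let $v$ collect all blocks, and set $\mu(\pm1)=\sqrt3(\frac12,\pm v)$. This defines a valid kernel at every state. It satisfies the normalization because $d\ge4$ and $\|v\|^2\le d/16$. The probability of $+1$ is $\frac12+\alpha y_j$ at the block points in the support and $\frac12$ at $x_\emptyset$.

A sample is covered if it and the first three samples of the other half all equal $x_\emptyset$. Hence $\mathbb Eu\le4u_0$.

**The wrong map has large error.** The signs $\sigma_j^{1-\theta}$ of a block have product $+1$. So there is $\lambda\in\{\pm1\}^\nu$ with
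$$\sum_j\lambda_j(\mathbf e_{b,j+1}-\sigma_j^{1-\theta}\mathbf e_{b,j})=0.$$
Consider a predictor linear in $\phi^{1-\theta}$ whose residual at $x_\emptyset$ is $a$. Its residuals $r_j$ on the block satisfy $\sum_j\lambda_jr_j=a\sum_j\lambda_j+\alpha\sum_j\lambda_jy_j$. Since $\nu$ is odd, $|\sum_j\lambda_jy_j|\ge1$.

If $|a|\le\alpha/(2\nu)$, then $\sum_jr_j^2\ge\alpha^2/(4\nu)$ in each block. The error is then at least $pm/(16\nu^3)=u_0/(16\nu^4)$. Otherwise $x_\emptyset$ alone contributes at least $1/(32\nu^4)\ge u_0/(16\nu^4)$.

**The hypotheses are hard to distinguish.** The sampled indices $(b,j)$ are independent of the signs and of $\theta$. The probability that some task samples all $\nu$ indices of some block is at most $Tm(np)^\nu\le1/4$. Otherwise the signs at the sampled indices are i.i.d. uniform under both hypotheses, so the data have the same conditional law. The total variation distance is thus at most $1/4$. Any selector errs with probability at least $3/8$ under one of the hypotheses. ∎

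### D.3 Proof of Theorem 4.6

Let $s_1=z$ be uniform on $\{\pm1\}^{|\Phi|}$. Let the actions be $\pm1$ and the behavior policies uniform. Let $\phi^\theta(z,a)$ be the one-hot encoding of $az_\theta$. With $\alpha=8\epsilon$, set
$$P_1^{(t)}(s'|z,a)=\tfrac12(1+\alpha\sigma_taz_\theta s').$$
The source signs $\sigma_t$ are i.i.d. uniform, and $\sigma_{T+1}=1$. At step 2, every $\phi^\theta$ is the one-hot encoding of $s_2$, and the next state is $+1$. The only reward is $\mathbf 1\{s_2=1\}$.

Let $\mathcal V$ consist of the indicators $\mathbf 1_{+1}$ and $\mathbf 1_{-1}$. For every source $t$ and every $U$,
$$P_1^{(T+1)}U=U(1)\,P_1^{(t)}\mathbf 1_{\sigma_t}+U(-1)\,P_1^{(t)}\mathbf 1_{-\sigma_t},\qquad P_2^{(T+1)}U=U(1)\,P_2^{(t)}\mathbf 1_{+1}.$$
So $C_L=2$ and $\xi=0$. The source state-action pairs are uniform at both steps, which gives $L=2$, $C_b=4$ and $\chi=1$.

Compare the transcript with the one generated when $\alpha=0$. If $n=1$, averaging over $\sigma_t$ makes the two source laws identical. If $n\ge2$, (7) bounds their divergence by $Tn^2\alpha^4/2$. By the chain rule, the target episodes add at most $N\alpha^2$.

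A policy has suboptimality $\alpha\Pr(a\ne z_\theta)$. Distinct coordinates of $z$ disagree with probability $1/2$, so a policy is $\epsilon$-optimal for at most one $\theta$. Apply Lemma G.6 with $s=1$. ∎

## E Proof for Downstream Reward-Free RL

In this appendix and the next, $P=P^{(T+1)}$.

### E.1 Proof of Lemma 4.2

Define $v_{t,V}$ and $r_{t,V}$ as before (4). Given $U$, put $w=\mathbb E\,c(t,V)v_{t,V}$, so that $\|w\|\le C_LB$. Then $PU-w^\top\phi$ is within $\xi$ of $\mathbb E\,c(t,V)r_{t,V}$. The latter function equals $a_U^\top\psi$, where $\psi=(\phi^*,\phi)$ and the vectors $a_U\in\mathbb R^{2d}$ form a bounded set.

Cauchy–Schwarz, Assumption 4.1 and (4) give, for every $\pi$,
$$\mathbb E_\pi(a_U^\top\psi)^2\le9LC_bC_L^2\ \mathbb E_{t,V}\,e_t^B(\phi,V)\le9LC_bC_L^2\,e.\tag{8}$$
This bound extends to the closure of $\{a_U\}$. Let $p$ be the distribution on that closure given by Lemma G.7. Then
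$$\Delta=\xi+\big(2d\,\mathbb E_{a\sim p}(a^\top\psi)^2\big)^{1/2}$$
has both required properties. ∎

### E.2 Proof of Theorem 4.3

By Theorem 3.4, $\mathrm{err}^B(\hat\phi_h)\le e_*$ for all $h$ with probability at least $1-\delta$. Condition on such source data. Lemma 4.2 provides functions $\Delta_h$ with
$$\mathbb E_\pi\Delta_h^2\le\zeta^2:=\frac{\delta d^2}{3HN}\quad\text{for all }\pi.$$

**Confidence bounds.** Let $U$ have the form (2) with $\phi=\hat\phi_{h+1}$ and $\phi'=\phi_{h+1}^*$. By the choice of $R$, this includes $U_{h+1}^j$ and $\bar V_{h+1}$ for every reward. Let $w$ be as in Lemma 4.2, and let $\hat w$ be the ridge estimate in $\hat P_h^jU$. With $\Lambda=\Lambda_h^j$,
$$\Lambda(\hat w-w)=-W^{-2}w+\sum_{\tau<j}\phi_\tau\big(U(s_{h+1}^\tau)-P_hU(x_h^\tau)\big)+\sum_{\tau<j}\phi_\tau\big(P_hU-w^\top\hat\phi_h\big)(x_h^\tau).$$
We bound the three terms in the $\Lambda^{-1}$-norm.

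- The first is at most $1$, since $\|w\|\le W$.
- The second is at most $\beta/3$, uniformly in $U,h,j$, with probability at least $1-\delta/3$. This follows from Lemma G.8 with accuracy $1/(NW)$, because the two feature maps are fixed and the class has $O(d^2)$ parameters.
- The third is at most $(\sum_\tau\Delta_h(x_h^\tau)^2)^{1/2}$. The sum over all $h$ and $\tau$ has expectation at most $HN\zeta^2$. By Markov's inequality, this term is at most $d$ for all $h,j$ with probability at least $1-\delta/3$.

Since both $\hat P_h^jU$ and $P_hU$ lie in $[0,1]$, we conclude that
$$|\hat P_h^jU-P_hU|\le b_h^j+\Delta_h.\tag{9}$$

**Exploration.** Unrolling the definition of $U^j$ along $\pi_j$ and using (9) gives
$$\mathbb EU_1^j\le4\,\mathbb E_{\pi_j}\sum_hb_h^j+H\zeta.$$
Sum over $j$. Azuma's inequality and the second part of Lemma G.8 show that, with probability at least $1-\delta/3$,
$$\min_j\mathbb EU_1^j\lesssim H\iota\sqrt{d^3/N}+H\zeta.\tag{10}$$

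**Planning.** Fix the minimizing $j$ and omit it. Let $\hat\pi$ be the returned policy, and let $S_h^\pi(s)$ be the expected sum of $\Delta_{h'}$ over $h'\ge h$ under $\pi$ from $s_h=s$. For the rewards $r/H$, we claim
$$V_h^*\le\bar V_h+S_h^{\pi^*},\qquad\bar V_h-V_h^{\hat\pi}\le U_h+2S_h^{\hat\pi}.$$
We use backward induction and (9). At the optimal action,
$$V_h^*\le\min\{1,\ r_h/H+\hat P_h\bar V_{h+1}+b_h+\Delta_h+P_hS_{h+1}^{\pi^*}\}\le\bar V_h+S_h^{\pi^*}.$$
At the action of $\hat\pi$,
$$\bar V_h-V_h^{\hat\pi}\le\min\{1,\ 2b_h+\Delta_h+P_hU_{h+1}+2P_hS_{h+1}^{\hat\pi}\}\le\min\{1,\ 3b_h+\hat P_hU_{h+1}\}+2S_h^{\hat\pi}.$$
This proves the claim. On the original reward scale, the suboptimality is at most $H(\mathbb EU_1+3H\zeta)$. Now use (10) and $\zeta\le d/\sqrt N$. ∎

### E.3 Proof of Corollary 4.4

The normalization forces $\gamma\le1$. The sources satisfy Assumption 3.3 with singleton groups and $\kappa=1$. Since $n\ge L$, Theorem 3.4(c) gives $\mathrm{err}^B(\hat\phi_h)\lesssim\ell/(\gamma T)$.

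For fixed $\phi$ and $h$, the variables $\mathbb E_{V\sim q}e_t^B(\phi,V)\in[0,1]$ are i.i.d. over $t$. By Lemma G.2 and a union bound, with probability at least $1-\delta$ their mean is at most $2\,\mathrm{err}^B(\phi)+2\ell/T$ for all $\phi,h$. By Markov's inequality, with probability at least $1-\delta$ over the target,
$$\mathbb E_{V\sim q}\,e_{T+1}^B(\hat\phi_h,V)\le e_*\quad\text{for all }h.$$

We now apply the proof of Lemma 4.2 with the target as its own only source. By (8), the displayed bound is all that is needed about $\hat\phi_h$. The second part of Assumption 4.1 holds with $C_L^2=d/\gamma$ and $\xi=0$, as shown in Section 4.1.

For the first part, fix a measurable set $E$ of states and let $f=P_{h-1}\mathbf 1_E=w^\top\phi_{h-1}^*\ge0$. With $\rho=\rho_{T+1,h-1}$, feature coverage gives
$$(\sup f)^2\le\|w\|^2\le L\,\mathbb E_\rho f^2\le L(\sup f)\,\mathbb E_\rho f.$$
So under any policy, the law of $s_h$ is at most $L$ times its law under the behavior policy. For $h=1$ the two laws coincide. The action costs a further factor $\omega$, so $C_b=\omega L$. The argument of Appendix E.2 now applies. ∎

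## F Proof for Downstream Online RL

We prove Theorem 4.5. Work on the event of Theorem 3.6, and let $\phi_h^\circ\in\hat\Phi_h$ be the accurate member. For $U\in\mathcal U$, take $w=\mathbb E\,c(t,V)w_t(V)$, so that $\|w\|\le R$. As in (8),
$$\mathbb E_\pi\big(P_hU-[w^\top\phi_h^\circ]\big)^2\le2C_bC_L^2\epsilon_0+2\xi^2\le\zeta^2\quad\text{for all }\pi.\tag{11}$$

Write $\mathcal E_h^f=f_h-P_hV_{h+1}^f$, and let $\pi^f$ be the greedy policy of $f$. Backward induction gives
$$\mathbb E(V_1^f-V_1^{\pi^f})\le\sum_h\mathbb E_{\pi^f}|\mathcal E_h^f|,\qquad\mathbb E(V_1^*-V_1^f)\le\sum_h\mathbb E_{\pi^*}|\mathcal E_h^f|.\tag{12}$$
Each $V_h^f$ lies in $\mathcal U$. Applying (11) backwards in $h$ therefore yields $f^\circ$ with $\mathbb E_\pi(\mathcal E_h^{f^\circ})^2\le\zeta^2$ for all $\pi$ and $h$.

Apply Hoeffding's inequality over a net of $\mathcal F_h\times\mathcal F_{h+1}$. By the choice of $N_0$, with probability at least $1-\delta$ every empirical loss in Algorithm 4 is within $\zeta^2$ of its mean. That mean is $\mathbb E_{\pi_i}(f'-P_hV)^2$ plus a term that does not depend on $f'$. Two facts follow.

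- The function $f^\circ$ is always feasible. By (12), $\mathbb EV_1^{f^j}\ge\mathbb EV_1^*-H\zeta$.
- By (11), $\mathbb E_{\pi_i}(\mathcal E_h^{f^j})^2\le6\zeta^2$ for all $i<j$.

Fix $h$. Let $p_j\le C_b$ be the density of the law of $x_h$ under $\pi_j$ with respect to $\rho_{1,h}$. Put $S_j=C_b+\sum_{i<j}p_i$. Since $|\mathcal E_h^f|\le1$, Cauchy–Schwarz gives
$$\mathbb E_{\pi_j}|\mathcal E_h^{f^j}|\le\Big(\mathbb E_{\rho_{1,h}}\frac{p_j^2}{S_j}\Big)^{1/2}\big(C_b+6J_0\zeta^2\big)^{1/2}.$$
Pointwise,
$$\sum_j\frac{p_j^2}{S_j}\le2C_b\sum_j\log\Big(1+\frac{p_j}{S_j}\Big)\le2C_b\log(1+J_0).$$
Thus the average of $\mathbb E_{\pi_j}|\mathcal E_h^{f^j}|$ over the rounds is at most $\zeta\sqrt{14C_b\log(1+J_0)}$.

By (12), the returned mixture has suboptimality at most $5H^2\zeta\sqrt{C_b\log(1+J_0)}$ on the original scale. This is at most $\epsilon$ for some $\zeta=\tilde\Theta(\epsilon/(H^2\sqrt{C_b}))$. By the size bound in Theorem 3.6, the number of episodes is $J_0N_0=\tilde O(d^5\chi C_b^3C_L^4/\zeta^{10})$. ∎

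## G Auxiliary Lemmas

**Lemma G.1 (Hanson–Wright; Rudelson and Vershynin, 2013).** There is an absolute constant $c_0$ with the following property. Let $\varepsilon$ have independent centered coordinates in $[-1,1]$, let $Q$ be symmetric, and let $\ell\ge1$. With probability at least $1-e^{-\ell}$,
$$|\varepsilon^\top Q\varepsilon-\mathbb E\,\varepsilon^\top Q\varepsilon|\le c_0\big(\sqrt\ell\,\|Q\|_F+\ell\,\|Q\|_{\rm op}\big).$$

**Lemma G.2 (Multiplicative Chernoff).** Let $Y_i\in[0,1]$ be a finite adapted sequence with conditional means $m_i$. Each of the inequalities $\sum m_i\le2\sum Y_i+2\ell$ and $\sum Y_i\le2\sum m_i+\ell$ holds with probability at least $1-e^{-\ell}$.

This follows from Markov's inequality, since conditionally $\mathbb Ee^{-Y_i}\le e^{-m_i/2}$ and $\mathbb Ee^{Y_i}\le e^{2m_i}$.

**Lemma G.3 (Matrix Chernoff; Tropp, 2012).** If $\phi_1,\dots,\phi_m$ are i.i.d. in the unit ball of $\mathbb R^d$ and $\mathbb E\phi_1\phi_1^\top\succeq I/L$, then $\sum_i\phi_i\phi_i^\top\succeq\frac m{2L}I$ with probability at least $1-de^{-m/(8L)}$.

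**Lemma G.4 (Sudakov minoration; Vershynin, 2018).** If a finite subset $\mathcal T$ of a Euclidean space is $s$-separated and $\mathsf g$ is standard Gaussian, then $s\sqrt{\log|\mathcal T|}\lesssim\mathbb E\max_{a\in\mathcal T}\langle a,\mathsf g\rangle$.

**Lemma G.5 (Haussler, 1995).** Under any probability measure, a family of sets of VC dimension at most $v\ge1$ whose pairwise symmetric differences have measure at least $1/4$ has size $e^{O(v)}$.

**Lemma G.6 (Fano's inequality for lists).** Let $\theta$ be uniform on $m$ values, and let $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le I$ for all $\theta$. A data-dependent set of at most $s<m$ values contains $\theta$ with probability at most $(I+\log2)/\log(m/s)$.

**Lemma G.7 (Kiefer and Wolfowitz, 1960).** Every nonempty compact set $\mathcal T\subset\mathbb R^m$ supports a distribution $p$ such that $aa^\top\preceq m\,\mathbb E_{b\sim p}\,bb^\top$ for all $a\in\mathcal T$.

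**Lemma G.8 (Jin et al., 2020, Lemma D.4; Abbasi-Yadkori et al., 2011).** Let $s_\tau$ be adapted, let $\phi_\tau$ be predictable with $\|\phi_\tau\|\le1$, and put $\Lambda_j=\lambda I+\sum_{\tau\le j}\phi_\tau\phi_\tau^\top$. Consider a class of functions bounded by one, with sup-norm covering number $\mathcal N$ at accuracy $\varsigma$. With probability at least $1-\delta$, for all $j$ and all $U$ in the class,
$$\Big\|\sum_{\tau\le j}\phi_\tau\big(U(s_\tau)-\mathbb E_{\tau-1}U(s_\tau)\big)\Big\|_{\Lambda_j^{-1}}^2\le2d\log\frac{j+\lambda}\lambda+4\log\frac{\mathcal N}\delta+\frac{8j^2\varsigma^2}\lambda.$$
In addition, deterministically, $\sum_{\tau\le j}\min\{1,\|\phi_\tau\|_{\Lambda_{\tau-1}^{-1}}^2\}\le2d\log(1+j/\lambda)$.
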